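\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,xspace,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\KE}{{\sc Kidney Exchange}\xspace}
\newcommand{\YES}{{\sc yes}\xspace}
\newcommand{\GG}{\mathcal G}
\newcommand{\BB}{\mathcal B}
\newcommand{\PP}{\mathcal P}
\newcommand{\OO}{\mathcal O}
\newcommand{\ZZ}{\mathbb Z}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\title{Kidney Exchange with $\theta$ Vertex Types\\ Needs $\theta^{\Omega(\theta)}$ Time under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kidney exchange program lets incompatible recipient-donor pairs trade donors along cycles of length at most $\ell_c$ and along chains of length at most $\ell_p$ that begin at altruistic donors. A pool with $n$ participants can be cleared optimally in time $\OO^*(2^n)$, whatever the two caps are. Many participants are medically interchangeable, so we ask whether time $\OO^*(2^{\OO(\theta)})$ suffices when the compatibility graph has only $\theta$ vertex types. Assuming the Exponential Time Hypothesis (ETH), we show that it does not. For some constant $\delta>0$, (1) no algorithm runs in time $\OO^*(\theta^{\delta\theta})$, and (2) for every sufficiently large fixed $L$, no algorithm solves the instances with $\ell_p,\ell_c\le L$ in time $\OO^*(L^{\delta\theta})$. Both bounds hold with cycles alone, and both hold with chains alone. Up to the constant in the exponent, the first is tight for $\ell_p\le\ell_c$ and the second is tight without this restriction. Our main tool is an explicit directed acyclic graph on $k$ vertices with $\Omega(k\log k)$ unique shortest paths whose incidence vectors have distinct subset sums.
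\end{abstract}

\section{Introduction}

A patient with kidney failure often has a relative or friend who is willing to donate but is medically incompatible with the patient. Kidney exchange programs collect such pairs in a pool, so that the donor of one pair can give to the recipient of another~\cite{RSU04,ABS07}. The pool is described by a directed graph whose vertices are the participants and whose edges are the possible donations. The task of the program, called the {\em clearing problem}, is to arrange as many transplants as it can.

Transplants are arranged in two ways. In a {\em cycle}, each pair gives to the next. The operations of a cycle take place at the same time, so its length has to be capped. A {\em chain} begins at an {\em altruistic donor}, who needs nothing in return, and programs commonly cap its length too. With these caps the clearing problem is NP-hard~\cite{ABS07}. Definition~\ref{def:ke} states it formally.

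Compatibility depends on a limited list of medical attributes, and therefore a large pool may contain only a few kinds of participants~\cite{DKPS17}. Vertices with identical neighborhoods are said to have the same {\em type}. A pool with $\theta$ participants can be cleared in time $\OO^*(2^\theta)$ for all values of the caps~\cite{XW18}. Adding copies of these participants creates no new pattern of compatibility. This suggests the question that we study.
\begin{quote}
{\em Are identical participants computationally free? That is, can a pool with $\theta$ types be cleared in time $\OO^*(2^{\OO(\theta)})$, as a pool with $\theta$ participants can?}
\end{quote}
There are reasons to expect a positive answer. It is positive for every fixed cap, with a base that depends on the cap (Observation~\ref{obs:upper}). It is positive without caps, when the problem reduces to weighted matching~\cite{ABS07}. It is also positive for the traveling salesperson problem: the bound $\theta^{\OO(\theta)}$ for tours that pay many visits to $\theta$ cities~\cite{CP84} was eventually improved to $2^{\OO(\theta)}$~\cite{BKMV20}. We show that, under ETH, the answer for kidney exchange is negative.

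\subsection{Related Work}

Xiao and Wang~\cite{XW18} gave the $\OO^*(2^n)$ algorithm for $n$ vertices. Dickerson et al.~\cite{DKPS17} studied pools described by a constant number of attributes. The work closest to ours is that of Maiti and Dey~\cite{MD22}, who proved that \KE is fixed-parameter tractable in $\theta$ when $\ell_p\le\ell_c$. They end by asking, in general terms, whether the running times of their algorithms can be improved. H\'ebert-Johnson et al.~\cite{HLSS24} removed the condition $\ell_p\le\ell_c$ and proved W[1]-hardness for treewidth. Later papers treat pathwidth and the number of transplants~\cite{BBDS25,TX26}. To our knowledge, the best lower bound in $\theta$ so far is the $2^{\Omega(\theta)}$ that follows under ETH from $\theta\le n$ and the usual NP-hardness reductions.

Our approach descends from the {\em detecting matrices} of Lindstr\"om~\cite{Lin65} and of Cantor and Mills~\cite{CM66}. These are $0/1$ matrices with $k$ rows and $\Omega(k\log k)$ columns in which different sets of columns have different sums. Bonamy et al.~\cite{BKPSW19} used them to prove a tight lower bound for multicoloring. Knop, Pilipczuk, and Wrochna~\cite{KPW20} used them to show that, under ETH, integer programs with $k$ constraints and $0/1$ coefficients need time $k^{\Omega(k)}$.

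\KE is an integer program with one constraint per type, but its columns cannot be chosen freely, since {\em every} short cycle is a column. If two permitted cycles share two types, then they can swap their segments between these types, and at least one of the two resulting cycles is again permitted. The columns of the classical detecting matrices overlap heavily, so turning them into cycles in the direct way creates unintended columns. We need detecting matrices whose columns are unique shortest paths.

The use of convexity to make paths unique goes back to Behrend's construction~\cite{Beh46} and appears in graph form in the work of Hesse~\cite{Hes03}. Incidence matrices of unique shortest paths are known to be capable of polynomial discrepancy~\cite{BDG24} and of large minors~\cite{Lin26}. We do not know of an earlier construction in which they are detecting matrices of optimal order.

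\subsection{Contribution}

We construct directed acyclic graphs on $k$ vertices with $\Omega(k\log k)$ unique shortest paths whose incidence vectors form a detecting matrix [Theorem~\ref{thm:gadget}]. This number of paths is optimal up to a constant factor.

With these graphs we turn a 3-CNF formula with $m$ clauses into a pool with $\OO(m/h)+2^{\OO(h)}$ types and caps $2^{\OO(h)}$, for any $h\ge1$. We do so once without altruistic donors [Theorem~\ref{thm:cycle}] and once with an acyclic compatibility graph [Theorem~\ref{thm:chain}].

It follows under ETH that \KE needs time $\theta^{\Omega(\theta)}$, and time $L^{\Omega(\theta)}$ when the caps are bounded by a sufficiently large constant $L$ [Theorem~\ref{thm:main}]. Known integer programming algorithms match the second bound, and they match the first when $\ell_p\le\ell_c$ [Observation~\ref{obs:upper}]. So under ETH the optimal dependence on $\theta$ in the setting of Maiti and Dey is $\theta^{\Theta(\theta)}$.

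\section{Preliminaries}

We write $[k]=\{1,\ldots,k\}$, and logarithms are binary. The length of a path or a cycle counts its edges.

\begin{definition}[\KE]\label{def:ke}
An instance $(\GG,\BB,\ell_p,\ell_c,t)$ consists of a loopless directed graph $\GG$, a set $\BB$ of altruistic vertices, which have no incoming edges, and three nonnegative integers. The permitted exchanges are the cycles of length at most $\ell_c$ and the paths of length at most $\ell_p$ that start in $\BB$. The question is whether some vertex-disjoint permitted exchanges together contain at least $t$ vertices outside $\BB$.
\end{definition}

An instance with $\ell_p=\ell_c$ is a {\em cycle instance} if $\BB=\emptyset$, and a {\em chain instance} if $\GG$ is acyclic. In either case one of the two caps has no effect and could be given any other value.

\subsection{Graph Theoretic Terminologies}

A {\em type} is a maximal set of vertices that agree both in their in-neighborhoods and in their out-neighborhoods. A {\em sink} is a vertex without outgoing edges. The ends of a path $P$ are $\first(P)$ and $\last(P)$.

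For a walk $W$, the vector $\chi(W)$ records how often $W$ visits each vertex, and $|W|$ is the total number of visits. A closed walk is read as a cyclic sequence, so that $|W|$ is its length.

\begin{table}[h]
\centering
\begin{tabular}{|cl|}\hline
$n$ & number of vertices of $\GG$\\
$\theta$ & number of types of $\GG$\\
$\ell$ & $\max\{\ell_p,\ell_c\}$\\
$\chi(W)$ & vector of visit counts of the walk $W$\\
$H[\mu]$ & blow-up of $H$ with multiplicities $\mu$\\ \hline
\end{tabular}
\caption{Notation.}
\end{table}

Let $H$ be a loopless directed graph, and let $\mu$ assign a nonnegative integer to each of its vertices. The {\em blow-up} $H[\mu]$ has $\mu(x)$ copies of each vertex $x$. It has an edge from every copy of $x$ to every copy of $x'$ whenever $xx'$ is an edge of $H$. Clearly $H[\mu]$ has at most $|V(H)|$ types. Its paths and cycles project to walks and closed walks of $H$. A family of walks and closed walks of $H$ is the projection of vertex-disjoint paths and cycles of $H[\mu]$ if and only if its vectors $\chi$ add up to at most $\mu$, because we can then give every visit its own copy.

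\subsection{Parameterized Complexity}

The notation $\OO^*$ hides factors polynomial in the input size. ETH asserts that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $\OO^*(2^{\varepsilon\nu})$. We use the following consequence of the sparsification lemma.

\begin{lemma}[\cite{IPZ01}]\label{lem:eth}
Under ETH there is an $\varepsilon>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $\OO^*(2^{\varepsilon m})$.
\end{lemma}

\section{Results}

We first record the upper bounds that we are going to match. We then construct the detecting paths and use them in two reductions.

\subsection{FPT Algorithms}

This subsection only combines known results. The first is the algorithm of Jansen and Rohwedder, used with the Beck--Fiala bound on discrepancy.

\begin{lemma}[\cite{JR19}]\label{lem:jr}
Let $A$ be an integer matrix with $r$ rows in which every column has $1$-norm at most $s$, where $s\ge1$. The program $\max\{c^Tx: Ax=b,\ x\ge0 \text{ integral}\}$ can be solved in time $\OO(s)^{2r}$ times a polynomial in its size.
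\end{lemma}

\begin{observation}\label{obs:upper}
\KE can be solved in time $\OO^*((\ell+2)^{\OO(\theta)})$. If $\ell_p\le\ell_c$, it can be solved in time $\OO^*((\min\{\ell,\theta\}+2)^{\OO(\theta)})$.
\end{observation}

\begin{proof}
Split every type into its altruistic and non-altruistic parts. This presents $\GG$ as $H[\mu]$ with $|V(H)|\le2\theta$. Consider the closed walks of $H$ of length at most $\ell_c$ and the walks of length at most $\ell_p$ from altruistic vertices. Their vectors $\chi$ have $1$-norm at most $\ell+1$. They can be listed in time $(\ell+2)^{\OO(\theta)}$ by dynamic programming over the vector, the first vertex, and the last vertex.

Take these vectors as columns, each with profit equal to its number of non-altruistic visits. Add slack columns and apply Lemma~\ref{lem:jr} with $b=\mu$. This proves the first bound. If $\ell_p\le\ell_c$, some optimal solution uses only exchanges of length at most $\theta+3$~\cite[Lemma~1]{MD22}, so we may first lower any larger cap to $\theta+3$.
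\end{proof}

\subsection{Detecting Families of Shortest Paths}

Fix $h\ge1$. We build paths in levels. Three paths $A_0,A_1,A_2$ of one level yield the three paths $A_1A_2$, $A_0A_2$, $A_0A_1$ of the next. This change of basis has determinant $2$, which lets us store one bit for each triple at each level. We are free to decide which paths form a triple. We make this choice with points on a parabola, so that switching from one path to another never gives a shortcut.

Let $\Sigma=\{0,1,2\}$. For $a\in\Sigma$, let $a^-<a^+$ be the other two letters. For a word $w\in\Sigma^h$, let $w[j\to a]$ be $w$ with its $j$-th letter replaced by $a$. For $i\in[h]$ put
\[
x_i(w)=\sum_{r=1}^{i-1}w_r10^{h-r},
\qquad
\gamma_i(w)=100^i\cdot\bigl(x_i(w),\,x_i(w)^2\bigr)\in\ZZ^2 .
\]
Both depend only on the first $i-1$ letters of $w$. Let $Q=10^{5h}$, $Y=(\ZZ/Q\ZZ)^2$, and $U=\Sigma^h\times Y$.

The {\em core} is a directed graph $K$ on $U$. For $i\in[h]$ and $w\in\Sigma^h$, let
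\begin{align*}
z&=(w_1^+,\ldots,w_{i-1}^+,\,w_i^-,\,w_{i+1},\ldots,w_h),\\
z'&=(w_1^-,\ldots,w_{i-1}^-,\,w_i^+,\,w_{i+1},\ldots,w_h),\\
\sigma&=\sum_{r\le i}(z'_r-z_r)\gamma_r(w)\in\ZZ^2 .
\end{align*}
For every $y\in Y$, the core has an edge from $(z,y)$ to $(z',y+\sigma)$. This edge has {\em level} $i$, {\em label} $w$, and {\em shift} $\sigma$; all three are determined by $z$ and $z'$. An edge of level $i$ increases the $i$-th letter and keeps all later letters, so $K$ is acyclic. We have $0\le x_r(w)\le x_r(w)^2<\frac4{81}10^{2h}$, so both coordinates of every shift are smaller than $10^{4h}$ in absolute value.

For $(w,y)\in U$ and $0\le j\le h$ we define a vertex sequence $R_j(w,y)$. The sequence $R_0(w,y)$ is the single vertex $(w,y)$. For $j\ge1$, it is the concatenation
\begin{equation}\label{eq:rec}
R_j(w,y)=R_{j-1}\bigl(w[j\to w_j^-],\,y+w_j^-\gamma_j(w)\bigr)\;
R_{j-1}\bigl(w[j\to w_j^+],\,y+w_j^+\gamma_j(w)\bigr).
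\end{equation}
By induction, $R_j(w,y)$ lists the $2^j$ vertices
\[
\Bigl(z,\ y+\sum_{r\le j}z_r\gamma_r(w)\Bigr),
\qquad z_r\in\{w_r^-,w_r^+\}\text{ for }r\le j,\quad z_r=w_r\text{ for }r>j,
\]
in increasing order of $\sum_r z_r3^r$. Two consecutive vertices are joined by an edge of some level $i\le j$ whose label agrees with $w$ in the first $i$ letters. Thus $R_j(w,y)$ is a path of $K$.

\begin{lemma}\label{lem:unique}
Let $R=R_j(v,y)$. If $R'$ is a path of $K$ with the same ends as $R$ and $|R'|\le 2^j$, then $R'=R$.
\end{lemma}

\begin{proof}
The sums of the shifts along $R$ and along $R'$ are congruent modulo $Q$. In each coordinate they differ by less than $2\cdot2^h\cdot10^{4h}\le Q$. Hence they are equal in $\ZZ^2$.

Consider an edge of level $i$ with label $w$ and shift $\sigma$ that changes the word $z$ to $z'$. Define its {\em deviation} as
\[
\sigma-\sum_{r=1}^h(z'_r-z_r)\gamma_r(v)
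=\sum_{r\le i}(z'_r-z_r)\bigl(\gamma_r(w)-\gamma_r(v)\bigr).
\]
Call the edge {\em faithful} if $w$ and $v$ agree in the first $i-1$ letters. A faithful edge has deviation zero, and all edges of $R$ are faithful. The subtracted sums telescope along a path, so $R$ and $R'$ have the same total deviation. Therefore the deviations along $R'$ add up to zero.

We claim that all edges of $R'$ are faithful. Put $\xi=x_h(v)$ and $f(p,q)=q-2\xi p$. As $f$ is linear, it is enough to show that $f$ is positive on the deviation of every unfaithful edge. Take such an edge, with level $i$ and label $w$. Let $d<i$ be the first position where $w$ and $v$ differ, and put $T=10^{h-d}$. For $r\le i$ let
\[
e_r=f\bigl(\gamma_r(w)-\gamma_r(v)\bigr)
=100^r\Bigl((x_r(w)-\xi)^2-(x_r(v)-\xi)^2\Bigr).
\]
If $r\le d$, then $e_r=0$. Suppose that $d<r\le i$. The letters after position $d$ contribute between $0$ and $2T/9$ to each of $x_r(w)$, $x_r(v)$, and $\xi$. Consequently
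\[
\tfrac79T\le|x_r(w)-\xi|\le\tfrac{20}9T
\qquad\text{and}\qquad
|x_r(v)-\xi|\le\tfrac29T ,
\]
which gives $\frac12\cdot100^rT^2\le e_r\le5\cdot100^rT^2$. Since $z'_i-z_i\ge1$ and $z'_r-z_r\ge-2$ for all $r$, the value of $f$ on the deviation is at least
\[
e_i-2\sum_{r<i}e_r\ \ge\ 100^iT^2\Bigl(\frac12-\frac{10}{99}\Bigr)>0 .
\]
This proves the claim.

Along faithful edges the shift is determined by $v$ and the change of the word. So it remains to show that $R$ and $R'$ have the same sequence of words. A faithful edge of level $i$ makes a step of the form
\[
(v_1^+,\ldots,v_{i-1}^+,a,s)\ \longrightarrow\ (v_1^-,\ldots,v_{i-1}^-,b,s),
\qquad a<b,\quad s\in\Sigma^{h-i}.
\]
We prove the following by induction on $j$. For every $s\in\Sigma^{h-j}$, a sequence of such steps from $(v_1^-,\ldots,v_j^-,s)$ to $(v_1^+,\ldots,v_j^+,s)$ visits at least $2^j$ words, and at most one such sequence visits exactly $2^j$.

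No step has level above $j$, because the letter at the highest level used can only increase. This settles $j=0$. For $j\ge1$, some step has level $j$, since $v_j^-\ne v_j^+$. Removing the steps of level $j$ leaves at least two pieces. Each piece runs from $(v_1^-,\ldots,v_{j-1}^-,a,s)$ to $(v_1^+,\ldots,v_{j-1}^+,a,s)$ for some letter $a$, and so visits at least $2^{j-1}$ words. A total of exactly $2^j$ forces two pieces, with $a=v_j^-$ and $a=v_j^+$, and each of them is determined by the induction hypothesis.
\end{proof}

We keep one third of the paths at each level. For $0\le j<h$, let $I_j=\{(w,y)\in U: w_{j+1}=0\}$.

\begin{lemma}\label{lem:parity}
Let $0\le j<h$, and suppose that integers $u_{i,w,y}$ satisfy
\[
\sum_{i=j}^{h-1}\ \sum_{(w,y)\in I_i}u_{i,w,y}\,\chi(R_i(w,y))=0 .
\]
Then $u_{j,w,y}$ is even for every $(w,y)\in I_j$.
\end{lemma}

\begin{proof}
Call the vectors $\chi(R_i(w,y))$, for $(w,y)\in U$, the vectors of level $i$. For $i<h$, the {\em triple} of $(w,y)\in I_i$ consists of
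\[
A_a=\chi\Bigl(R_i\bigl(w[i+1\to a],\ y+a\gamma_{i+1}(w)\bigr)\Bigr),\qquad a\in\Sigma .
\]
Since $\gamma_{i+1}$ ignores the letter in position $i+1$, the triples partition the vectors of level $i$. The only member of this triple that is indexed by $I_i$ is $A_0=\chi(R_i(w,y))$. By \eqref{eq:rec},
\[
\chi\bigl(R_{i+1}(w[i+1\to a],y)\bigr)=A_{a^-}+A_{a^+}\qquad(a\in\Sigma).
\]
Thus level $i+1$ arises from level $i$ by replacing every triple with its three pairwise sums. This operation is invertible over $\mathbb Q$. Level $0$ is the standard basis, so every level is a basis of $\mathbb Q^U$.

Expand the given equation in the basis of level $j$, and add the three coordinates that belong to the triple of $(w,y)\in I_j$. The terms with $i=j$ contribute exactly $u_{j,w,y}$. A vector of level $j+1$ contributes $0$ or $2$. A vector of a higher level is an integer combination of vectors of level $j+1$, so it also contributes an even integer. The total is zero, and hence $u_{j,w,y}$ is even.
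\end{proof}

We now extend the chosen paths to a common length. The last step of the next proof, which passes from parity to equality by means of one count, follows~\cite{KPW20}.

\begin{theorem}\label{thm:gadget}
Let $h\ge1$ and $\lambda=2^{h+1}$. In time $2^{\OO(h)}$ one can construct a directed acyclic graph $F$ with $k=2^{\OO(h)}$ vertices and a family $\PP$ of paths of $F$, with $hk/9\le|\PP|\le hk$, such that the following hold.
\begin{enumerate}
\item[(P1)] Every $P\in\PP$ has $\lambda$ vertices and ends at a sink. It is the only path from $\first(P)$ to $\last(P)$ with at most $\lambda$ vertices.
\item[(P2)] For $P\in\PP$, every path from $\first(P)$ to a sink has more than $3\lambda/4$ vertices.
\item[(P3)] If integers $u_P\ge-1$ satisfy $\sum_{P\in\PP}u_P\chi(P)=0$, then all $u_P$ are zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ be the group $(\ZZ/3\ZZ)^h\times\ZZ/h\ZZ$. We identify its elements with the pairs $(z,j)$, where $z\in\Sigma^h$ and $0\le j<h$. The graph $F$ contains a copy $K_\alpha$ of the core for each $\alpha\in C$. For each $(\alpha,y)\in C\times Y$ it also contains a {\em tail} $T_{\alpha,y}$, which is a path on new vertices in positions $1,\ldots,\lambda$. For each vertex $(z,y)$ of $K_\alpha$ and each $0\le j<h$, we add a {\em $j$-exit}: an edge from that vertex to position $2^j+1$ of $T_{\alpha+(z,j),\,y}$. The graph $F$ is acyclic, and its sinks are the last vertices of the tails.

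For $\alpha\in C$, $0\le j<h$, and $(w,y)\in I_j$, the family $\PP$ contains a path of {\em level} $j$. It follows $R_j(w,y)$ in $K_\alpha$, takes the $j$-exit, and continues to the end of the tail. It has $2^j+(\lambda-2^j)=\lambda$ vertices. The size bounds follow from
\[
k=|C||Y|(3^h+2^{h+1})\le3^{h+1}|C||Y|
\qquad\text{and}\qquad
|\PP|=h\,3^{h-1}|C||Y| .
\]

Distinct exits from $K_\alpha$ lead to distinct tails. So if $P\in\PP$ has level $j$, every path with the same ends as $P$ uses the same exit as $P$. If such a path has at most $\lambda$ vertices, then at most $2^j$ of them lie in the core, and Lemma~\ref{lem:unique} shows that it is $P$. This proves (P1).

A path from a core to a sink has at least one core vertex and at least $\lambda-2^{h-1}=3\lambda/4$ tail vertices. This proves (P2).

For (P3), suppose that some coefficient is nonzero, and let $j$ be the lowest level with a nonzero coefficient. Restrict the equation to each $K_\alpha$ and apply Lemma~\ref{lem:parity}. All coefficients of level $j$ are even, and since they are at least $-1$, they are nonnegative. Now add the coordinates of the equation at position $2^j+1$ of all tails. A path of level at most $j$ contains exactly one of these vertices, and a path of higher level contains none. So the coefficients of level $j$ add up to zero. They all vanish, a contradiction.
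\end{proof}

By (P3), distinct subfamilies of $\PP$ have distinct sums. Any family of $g$ sets of size $\lambda$ on $k$ points with distinct subset sums satisfies $2^g\le\binom{\lambda g+k}{k}$, and hence $g=\OO(k\log\lambda)$. The size of $\PP$ is therefore optimal up to a constant factor.

\subsection{Hardness Results}

Our starting point is a triangle partition problem. The next lemma is the classical reduction to three-dimensional matching~\cite{GJ79}, with three copies used to cover leftover elements as in~\cite{Kan91}. We include the proof because we need its exact form. A {\em triangle} $(u,v,w)$ is the directed cycle $u\to v\to w\to u$.

\begin{lemma}\label{lem:triangles}
Given a 3-CNF formula with $m$ clauses, one can construct in polynomial time a directed graph $D$ on $N\le42m$ vertices with the following properties. Its vertices form three parts $V_1,V_2,V_3$ of equal size, every edge goes from some $V_i$ to $V_{i+1}$ (indices modulo $3$), and every vertex meets at most six edges. The formula is satisfiable if and only if $V(D)$ can be partitioned into triangles.
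\end{lemma}

\begin{proof}
For a variable with $q\ge1$ occurrences and each $r\in\ZZ/q\ZZ$, create vertices $a_r,b_r$, two {\em tips} $p_r,\bar p_r$, and the triangles $(p_r,a_r,b_r)$ and $(\bar p_r,a_{r+1},b_r)$. The tip of the $r$-th occurrence is $p_r$ if that occurrence is positive, and $\bar p_r$ otherwise. For a clause, create vertices $d,d'$ and a triangle $(p,d,d')$ for the tip $p$ of each occurrence in the clause.

Take three copies of this graph, and join the three copies of every tip, in order, by a triangle. In copy $i$, put the tips in $V_i$, the vertices $a_r$ and $d$ in $V_{i+1}$, and the vertices $b_r$ and $d'$ in $V_{i+2}$. Each copy has at most $12m+2m$ vertices, and each vertex is in at most three of the listed triangles.

There are no other triangles. A triangle that meets two copies has at least two edges between copies, so it consists of the copies of one tip. A triangle inside a copy has the form $(p,a,b)$ or $(p,d,d')$, and a tip $p$ has at most one neighbor of each of the four kinds $a,b,d,d'$.

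Suppose that a partition exists, and look at the first copy. To cover its vertices $a_r$ and $b_r$, a variable must use either all of its triangles with tips $p_r$ or all of those with tips $\bar p_r$. Make it true in the second case. The triangle that covers the vertices $d,d'$ of a clause then uses the tip of a true literal. Conversely, a satisfying assignment gives such a choice of triangles. We make the same choice in all three copies and cover the remaining tips by the triangles between the copies.
\end{proof}

We next collect the vertices of $D$ into large groups without creating new triangles. Given a partition of $V(D)$ into {\em groups}, the {\em quotient} is the undirected multigraph obtained by identifying the vertices of each group and keeping all edges.

\begin{lemma}\label{lem:groups}
Let $g\ge2$ and $\kappa=2(6g)^3$. In polynomial time one can partition $V(D)$ into at most $2N/g+3\kappa$ groups, each of size at most $g$ and contained in one part, and color the groups with $\kappa$ colors, so that:
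\begin{enumerate}
\item[(G1)] the edges of every cycle of length at most three in the quotient form a triangle of $D$;
\item[(G2)] distinct groups at distance at most three in the quotient have distinct colors.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with singletons. Property (G1) holds because all edges go from a part to the next. As long as one part contains two groups of size at most $g/2$ whose distance is at least four (possibly infinite), merge them. The edges of a cycle in the new quotient form, in the old quotient, either a cycle or a path between the two merged groups. Such a path has at least four edges, so (G1) is preserved.

The quotient has maximum degree at most $6g$. A ball of radius three therefore contains at most $\kappa$ groups. When the process stops, the groups of size at most $g/2$ in any one part lie in such a ball. There are at most $2N/g$ other groups. Greedy coloring gives (G2).
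\end{proof}

Given the formula and $h$, take $F,\PP,k,\lambda$ from Theorem~\ref{thm:gadget}, and apply Lemma~\ref{lem:groups} with $g=|\PP|$. The numbers $k,\lambda,g,\kappa$ depend only on $h$ and are all $2^{\OO(h)}$.

We define a directed graph $H$. It contains a copy $F_X$ of $F$ for each group $X$. Assign to the vertices $v\in X$ distinct paths $P_v$ from the copy of $\PP$ in $F_X$. For each edge $uv$ of $D$, add an edge from $\last(P_u)$ to $\first(P_v)$, and call it a {\em link}. Finally, put
\[
\mu=\sum_{v\in V(D)}\chi(P_v).
\]
Since $k/g\le9/h$, we have
\begin{equation}\label{eq:size}
|V(H)|\le k\,(2N/g+3\kappa)\le18N/h+2^{\OO(h)} .
\end{equation}

\begin{lemma}\label{lem:equiv}
The set $V(D)$ can be partitioned into triangles if and only if $\mu=\sum_W\chi(W)$ for some multiset of closed walks $W$ of $H$, each of length at most $3\lambda$.
\end{lemma}

\begin{proof}
Given a partition, take the closed walk $P_uP_vP_w$ for each of its triangles $(u,v,w)$.

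For the converse, consider any closed walk $W$ of length at most $3\lambda$. The graph $F$ is acyclic and links go from one part to the next, so the number of links on $W$ is a positive multiple of three. By (P2), the stretch between two consecutive links has more than $3\lambda/4$ vertices. Hence $W$ has exactly three links.

The corresponding edges of $D$ form a cycle of length three in the quotient. By (G1) they form a triangle $(u,v,w)$ of $D$. So the three stretches have the same ends as $P_u$, $P_v$, and $P_w$. By (P1) each has at least $\lambda$ vertices. Since $|W|\le3\lambda$, each has exactly $\lambda$, and (P1) gives $W=P_uP_vP_w$.

Thus the given multiset of closed walks corresponds to a multiset of triangles of $D$. If $n_v$ of these triangles contain $v$, then
\[
\sum_{v\in V(D)}(n_v-1)\chi(P_v)=0 .
\]
Apply (P3) in each $F_X$, with coefficient zero for the unassigned paths. We obtain $n_v=1$ for all $v$, so the triangles partition $V(D)$.
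\end{proof}

\begin{theorem}\label{thm:cycle}
Given a 3-CNF formula with $m$ clauses and an integer $h\ge1$, one can construct in time $2^{\OO(h)}m^{\OO(1)}$ a cycle instance that is a \YES instance if and only if the formula is satisfiable, and for which
\begin{equation}\label{eq:param}
\theta\le cm/h+2^{ch},\qquad \ell\le2^{ch},\qquad n\le2^{ch}m .
\end{equation}
Here $c$ is an absolute constant. Moreover, every type has at most $2^{ch}$ vertices.
\end{theorem}

\begin{proof}
Let $\GG=H[\mu]$, $\BB=\emptyset$, $\ell_p=\ell_c=3\lambda$, and $t=n=\lambda N$. A solution is a partition of all vertices into cycles of length at most $3\lambda$. By Lemmas~\ref{lem:triangles} and~\ref{lem:equiv}, one exists if and only if the formula is satisfiable. The bound on $\theta$ follows from \eqref{eq:size}.

A vertex of $H$ has at most $k+6g$ neighbors and at most $g$ copies. So a vertex of $\GG$ has at most $g(k+6g)$ neighbors. Every vertex of $\GG$ is a copy of a vertex on some $P_v$ and is therefore not isolated. Hence the members of a type have a common neighbor, and there are at most $g(k+6g)=2^{\OO(h)}$ of them.
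\end{proof}

This proof relies on the fact that a cycle returns to its starting point. A chain need not do so. To obtain the same effect, we store the starting point in the length of the chain.

\begin{theorem}\label{thm:chain}
Given a 3-CNF formula with $m$ clauses and an integer $h\ge1$, one can construct in time $2^{\OO(h)}m^{\OO(1)}$ a chain instance that is a \YES instance if and only if the formula is satisfiable, and that satisfies \eqref{eq:param} for an absolute constant $c$.
\end{theorem}

\begin{proof}
Call a link {\em closing} if it comes from an edge from $V_3$ to $V_1$. Number the pairs consisting of a color and a vertex of $F$ by the multiples $3k,6k,\ldots,M$ of $3k$, where $M=3\kappa k^2$. For a vertex $z$ of $F_X$, let $\pi(z)$ be the number of the pair formed by the color of $X$ and the vertex of $F$ that $z$ copies.

We obtain $H'$ from $H$ as follows. Add two new paths $s_0s_1\cdots s_M$ and $s'_0s'_1\cdots s'_M$. Replace every closing link $z\to z'$ by the two edges
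\[
s_{\pi(z)}\to z'\qquad\text{and}\qquad z\to s'_{\pi(z)} .
\]
The graph $H'$ is acyclic. For $w\in V_3$ and $i=\pi(\last(P_w))$, let $S_w=s_0\cdots s_i$ and $S'_w=s'_i\cdots s'_M$. These two paths have $M+2$ vertices in total. Put
\[
\mu'=\mu+\sum_{w\in V_3}\bigl(\chi(S_w)+\chi(S'_w)\bigr).
\]
Let $\GG=H'[\mu']$, and let $\BB$ consist of the $N/3$ copies of $s_0$. Set $\ell_p=\ell_c=\ell=M+1+3\lambda$ and $t=N\ell/3$. Then $n=N(\ell+1)/3$, so $t$ is the number of non-altruistic vertices. Since $M=2^{\OO(h)}$, the bounds \eqref{eq:param} follow from \eqref{eq:size}.

Suppose that $V(D)$ is partitioned into triangles $(u,v,w)$, written with $w\in V_3$. The paths $S_wP_uP_vP_wS'_w$ of $H'$ have length $\ell$, and their vectors add up to $\mu'$. They give a solution.

Conversely, a solution must consist of $N/3$ chains of length exactly $\ell$ that cover all vertices. The sink $s'_M$ has $N/3$ copies, so every chain ends at one of them. The projection of a chain therefore has the form
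\[
s_0\cdots s_{\pi(z)}\quad W\quad s'_{\pi(z'')}\cdots s'_M .
\]
Here $z\to z'$ is a closing link of $H$, and $W$ is a path from $z'$ to a vertex $z''$. The path $W$ runs through three copies $F_{X_1},F_{X_2},F_{X_3}$ with $X_i\subseteq V_i$. Counting vertices gives
\[
|W|-3\lambda=\pi(z'')-\pi(z).
\]
Both $|W|$ and $3\lambda$ lie in $[3k]$, and the right side is a multiple of $3k$. Hence $|W|=3\lambda$ and $\pi(z)=\pi(z'')$.

Let $X$ be the group with $z\in F_X$. In the quotient, $X,X_1,X_2,X_3$ is a walk of length three, and $X$ and $X_3$ have the same color. By (G2) we have $X=X_3$, and then $\pi(z)=\pi(z'')$ gives $z=z''$. So the link $z\to z'$ turns $W$ into a closed walk of $H$ of length $3\lambda$. The vectors of these closed walks add up to $\mu$. By Lemmas~\ref{lem:equiv} and~\ref{lem:triangles}, the formula is satisfiable.
\end{proof}

Choosing $h$ now yields our main result.

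\begin{theorem}\label{thm:main}
Assume ETH. There are constants $\delta>0$ and $L_0$ such that the following hold for \KE on cycle instances, and also on chain instances.
\begin{enumerate}
\item[(a)] No algorithm runs in time $\OO^*(n^{\delta\theta})$. In particular, none runs in time $\OO^*(\theta^{\delta\theta})$ or $\OO^*(2^{\OO(\theta)})$.
\item[(b)] For every fixed integer $L\ge L_0$, no algorithm solves the instances with $\ell\le L$ in time $\OO^*(L^{\delta\theta})$. For cycle instances, this holds even if every type has at most $L$ vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c\ge1$ be an integer that works in both Theorem~\ref{thm:cycle} and Theorem~\ref{thm:chain}, and take $\varepsilon$ from Lemma~\ref{lem:eth}. Put $\delta=\varepsilon/(8c^2)$ and $L_0=2^c$.

For (a), apply the relevant reduction with $h=\lfloor(\log m)/(2c)\rfloor$. It takes polynomial time. For large $m$,
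\[
\theta\le\frac{4c^2m}{\log m}+\sqrt m\le\frac{5c^2m}{\log m}
\qquad\text{and}\qquad n\le m^{3/2}.
\]
So $n^{\delta\theta}\le2^{8c^2\delta m}=2^{\varepsilon m}$, and an algorithm with running time $\OO^*(n^{\delta\theta})$ would contradict Lemma~\ref{lem:eth}. The other two claims follow because $\theta\le n$.

For (b), take $h=\lfloor(\log L)/c\rfloor$. Then $h\ge1$ and $h\ge(\log L)/(2c)$. Since $2^{ch}\le L$, the constructed instance obeys the stated restrictions, and $\theta\le2c^2m/\log L+L$. Hence $L^{\delta\theta}\le L^{\delta L}2^{\varepsilon m}$. As $L$ is fixed, an algorithm with running time $\OO^*(L^{\delta\theta})$ would again contradict Lemma~\ref{lem:eth}.
\end{proof}

Cycle instances and chain instances have $\ell_p=\ell_c$, so Observation~\ref{obs:upper} applies to them. Both parts of Theorem~\ref{thm:main} are therefore optimal apart from the value of $\delta$.

\section{Conclusion and Open Questions}

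Under ETH, identical participants are not free in kidney exchange. A pool of $\theta$ participants can be cleared in time $\OO^*(2^\theta)$ for any caps. For a pool of $\theta$ types with caps at most a large constant $L$, the best possible dependence is $L^{\Theta(\theta)}$. For arbitrary caps with $\ell_p\le\ell_c$, it is $\theta^{\Theta(\theta)}$. Either cycles or chains suffice for the lower bounds.

Several questions remain. Our $\delta$ is small and our $L_0$ is large, so the results say nothing new about caps such as three or four. It would be interesting to determine the right constant in the exponent, perhaps under a stronger hypothesis. The degrees in our graph $H$ grow with $h$, and we do not know whether the bound $\theta^{\Omega(\theta)}$ holds for blow-ups of graphs of bounded degree. Finally, Theorem~\ref{thm:gadget} does not refer to kidney exchange, and it may give lower bounds for other high-multiplicity routing and packing problems with length constraints.

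\end{document}
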